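\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{defn}{Definition}[section]
\newtheorem{prop}[defn]{Proposition}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{thm}[defn]{Theorem}
\theoremstyle{definition}
\newtheorem{rem}[defn]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\LL}{\mathrm{L}}
\newcommand{\WW}{\mathrm{W}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\nn}{\mathrm{n}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\GD}{\Gamma_{\mathrm{D}}}
\newcommand{\Gr}{\Gamma_{\mathrm{reg}}}
\newcommand{\ub}{\overline{u}}
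\newcommand{\sB}{\mathsf{B}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\dual}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dv}{div}

\title{Shape sensitivity analysis of the Signorini problem\\ under Lipschitz deformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how the energy and the solution of the unpenalized Signorini problem of linear elasticity respond to nonsmooth deformations of the domain. On every Lipschitz domain and in every dimension, we prove that the energy has a directional shape derivative in every Lipschitz direction, and we compute it. This derivative is linear on piecewise $\CC^1$ fields. It is linear on all Lipschitz fields if and only if the body does not slide where it is pressed. For planar or isotropic bodies with a polyhedric constraint set, we also prove that the material derivative exists in $\HH^{1/2}$ for fields that are only piecewise $\CC^1$ on a smooth part of the contact boundary. An example shows that the exponent $1/2$ is optimal.
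\end{abstract}

\noindent\textbf{Keywords:} Shape sensitivity analysis, Signorini conditions, Lipschitz deformations, material derivative, shape gradient, rough obstacles.

\medskip
\noindent\textbf{AMS Classification:} 49Q10, 49Q12, 49J40, 35J86, 74M15.

\section{Introduction}

\paragraph{Motivation.}
In shape optimization, a domain $\Omega_0$ is compared with its images $(\mathrm{id}+\theta)(\Omega_0)$. For linear Dirichlet and Neumann problems, the natural space for the field $\theta$ is $\WW^{1,\infty}$ (see, e.g., \cite{HP}). Small fields in this space preserve the class of Lipschitz domains, and the space contains the piecewise affine fields by which meshes are moved in computations. Frictionless contact is more delicate, because the non-penetration condition $u\cdot\nn\le0$ involves the normal vector, hence the boundary values of $\nabla\theta$. The usual remedy is to multiply the unknown by $(\I+\nabla\theta)^{-1}$, which fixes the constraint set. This operation does not preserve $\HH^1$ when $\theta$ is merely $\CC^1$ or piecewise affine.

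\paragraph{Novelties compared with existing literature.}
The closest work is that of A.~Jacob de Cordemoy \cite{JdC}. For $d\in\{2,3\}$ and $\theta\in\CC^2\cap\WW^{2,\infty}$, it gives the material derivative in $\HH^1$ \cite[Theorem~3.5]{JdC} and deduces the shape gradient of the energy \cite[Theorem~3.10]{JdC}. Both proofs use the above change of unknown and the polyhedricity of the constraint set. Earlier results are in \cite[Section~4.6]{SZ}, \cite[Section~5.2]{Mau}, \cite{CD2} and \cite[Section~5.5]{Fre}. Planar Tresca friction is treated in \cite{BCJ}, and penalized models in \cite{CD1}. In \cite{KO}, the bijection between constraint sets is replaced by a bijection between dual cones.

We extend both theorems of \cite{JdC} to fields for which the change of unknown is not available. For the energy we reach the whole of $\WW^{1,\infty}$, with no additional assumption and without polyhedricity, and a new nonlinear term appears. For the solution we reach piecewise $\CC^1$ fields under structural assumptions, although the difference quotients may then be unbounded in $\HH^1$. We have not found these results in the literature.

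\paragraph{Description of the problem and methodology.}
Let $d\ge2$ and $f\in\HH^1(\R^d,\R^d)$. Let $\Omega_0\subset\R^d$ be a bounded connected open set with Lipschitz boundary $\Gamma$, and let $\GD\subset\Gamma$ have positive measure. For small $\theta\in\Theta:=\WW^{1,\infty}(\R^d,\R^d)$, set $\Omega_\theta:=(\mathrm{id}+\theta)(\Omega_0)$ and let $u_\theta$ be the weak solution of
\begin{equation}\tag{SP$_\theta$}
\left\{
\begin{array}{ll}
-\dv(\A\ee(u))=f&\text{in }\Omega_\theta,\\
u=0&\text{on }(\mathrm{id}+\theta)(\GD),\\
\sigma_\tau(u)=0,\quad u_\nn\le0,\quad\sigma_\nn(u)\le0,\quad u_\nn\sigma_\nn(u)=0&\text{on the rest of }\partial\Omega_\theta.
\end{array}\right.
\end{equation}
Here $\A$ is the stiffness tensor, $\ee(u)$ is the symmetric gradient, $u_\nn$ is the normal displacement, and $\sigma_\nn$, $\sigma_\tau$ are the normal and shear stresses. The setting of \cite{JdC} corresponds to $\theta=0$ on $\GD$. We differentiate $\ub_\theta:=u_\theta\circ(\mathrm{id}+\theta)$ and the energy
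\[
\J(\Omega_\theta):=\frac12\int_{\Omega_\theta}\A\ee(u_\theta):\ee(u_\theta)-\int_{\Omega_\theta}f\cdot u_\theta .
\]

To handle the energy, we let the constraint take its values in the space $Y$ of boundary functions dominated by an $\HH^1$ function. Spaces of this kind come from potential theory \cite{AP}. Bounded functions act on $Y$ by multiplication, and the contact pressure extends to a positive linear form on $Y$, generally in many ways. The derivative is a maximum over these extensions, as in Gol'shtein's theorem on convex programs (see \cite[Section~4.3]{BS}).

To handle the solution, we rewrite the perturbed constraint as a rough obstacle. Near a smooth part of the boundary, the normal displacement solves, up to lower-order terms, a scalar problem with a comparison principle. This reduction is known in regularity theory \cite{Sch,RS}. The scalar difference quotients are monotone, an idea used in \cite{CW} for quasi-variational inequalities. We couple this local problem to the rest of the body through a quadratic partition of unity.

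\paragraph{Main theoretical results.}
The notation used here is introduced in Section~\ref{sec:prel} and Subsection~\ref{sec:setting}.
\begin{enumerate}
\item[(i)] Assume that $d=2$ or that $\A$ is isotropic, and that the constraint set is polyhedric. Let $\theta$ be piecewise $\CC^1$ on $\Gamma$, and of class $\WW^{2,\infty}$ near $\overline{\GD}$ and near the nonsmooth points of $\Gamma$. Then $t\mapsto\ub_{t\theta}$ has a right derivative at $0$ in $\HH^{1/2}(\Omega_0,\R^d)$ (Theorem~\ref{thm:mat}). For a sliding contact in the plane, ``piecewise $\CC^1$'' can be replaced by ``Lipschitz''. Even for $\CC^1$ fields, no exponent $s>1/2$ is possible (Section~\ref{sec:ex}).
\item[(ii)] With none of these assumptions, $\J$ has in every direction $\theta\in\Theta$ the derivative
\[
\J'(\Omega_0)(\theta)=\cL(\theta)+\max_{\lambda\in\Lambda_0}\lambda\big(-\nn\cdot\nabla_\tau\theta\,u_0\big),
\]
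where $\cL$ is the usual volume term and $\Lambda_0$ is the set of extensions of the contact pressure. This expression is linear on piecewise $\CC^1$ fields (Theorem~\ref{thm:energy}).
\item[(iii)] If $u_0$ vanishes wherever the contact pressure acts, then $\J$ is Fr\'echet differentiable in $\Theta$. Otherwise it is not even Gateaux differentiable in $\Theta$ (Theorem~\ref{thm:dich}).
\end{enumerate}
We do not settle whether the material derivative exists in every Lipschitz direction. When ``piecewise $\CC^1$'' is dropped in (i), we obtain in general only compactness of the difference quotients.

\paragraph{Organization of the paper.}
Section~\ref{sec:prel} gathers the tools. The main results are stated and proved in Section~\ref{sec:main}, and Section~\ref{sec:ex} shows on examples that they are sharp. Appendix~\ref{app} recalls facts on capacity and on Dirichlet-to-Neumann operators.

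\section{Preliminaries}\label{sec:prel}

Subsection~\ref{sec:mult} introduces the contact multipliers, Subsection~\ref{sec:scal} treats a scalar obstacle problem, and Subsection~\ref{sec:osc} constructs oscillating Lipschitz functions. Limits in $t$ are taken as $t\to0^+$. Unless stated otherwise, inequalities on a boundary hold almost everywhere for the surface measure.

\subsection{Functional framework and contact multipliers}\label{sec:mult}

The tensor $\A$ is constant, has the usual symmetries and is positive definite on symmetric matrices. We set
\[
Z:=\{z\in\HH^1(\Omega_0,\R)\mid z=0\text{ on }\GD\},\qquad V:=Z^d,\qquad a(u,v):=\int_{\Omega_0}\A\nabla u:\nabla v .
\]
By Korn's inequality, $\|v\|:=a(v,v)^{1/2}$ is equivalent to the $\HH^1$ norm on $V$. Let $\nn$ be the outer unit normal to $\Gamma$ and $\Pi:=\I-\nn\nn^\top$. For $m\in\LL^\infty(\Gamma,\R^d)$, let
\[
K(m):=\{v\in V\mid v\cdot m\le0\text{ on }\Gamma\}.
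\]
We fix $\nu\in\CC_c^\infty(\R^d,\R^d)$ with $\nu\cdot\nn\ge2$ on $\Gamma$ (see \cite[Lemma~1.5.1.9]{Gri}). Finally, let
\[
Y:=\{g\in\LL^2(\Gamma)\mid |g|\le z\text{ on }\Gamma\text{ for some }z\in Z\},
\]
normed by the infimum of $\|z\|_{\HH^1}$ over such $z$. For $v\in V$ and $b\in\LL^\infty(\Gamma,\R^d)$, the choice $z=\|b\|_\infty|v|$ gives
\begin{equation}\label{eq:Y}
\|v\cdot b\|_Y\le C\|b\|_\infty\|v\|.
\end{equation}

\begin{defn}[Contact multiplier]
Let $m\in\LL^\infty(\Gamma,\R^d)$ satisfy $\nu\cdot m\ge1$, and let $\xi\in V^*$ be nonnegative on $K(m)$. We denote by $\Lambda(\xi,m)$ the set of positive linear forms $\lambda$ on $Y$ such that $\lambda(v\cdot m)=-\xi(v)$ for all $v\in V$.
\end{defn}

\begin{lem}\label{lem:mult}
The set $\Lambda(\xi,m)$ is nonempty. Its elements satisfy
\begin{equation}\label{eq:bound}
|\lambda(g)|\le-\xi(z\nu)\qquad\text{whenever }z\in Z\text{ and }|g|\le z\text{ on }\Gamma,
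\end{equation}
so that $\|\lambda\|_{Y^*}\le C\|\xi\|_{V^*}$. Moreover, for all $g\in Y$,
\begin{equation}\label{eq:dual}
\max_{\lambda\in\Lambda(\xi,m)}\lambda(g)=\inf\{\xi(w)\mid w\in V,\ w\cdot m+g\le0\text{ on }\Gamma\}.
\end{equation}
\end{lem}

\begin{proof}
Positivity gives $|\lambda(g)|\le\lambda(z\nu\cdot m)$, which is \eqref{eq:bound}. Let $p(g)$ be the infimum in \eqref{eq:dual}, and let $|g|\le z$. The field $-z\nu$ is admissible, and every admissible $w$ satisfies $w-z\nu\in K(m)$. Thus $|p(g)|\le-\xi(z\nu)$, and $p$ is a finite sublinear function on $Y$.

Every $\lambda\in\Lambda(\xi,m)$ satisfies $\lambda\le p$. Conversely, a linear form $\lambda\le p$ is positive (take $g\le0$ and $w=0$), and it satisfies $\lambda(-w\cdot m)\le\xi(w)$ for all $w\in V$. Replacing $w$ by $-w$ shows that $\lambda\in\Lambda(\xi,m)$. The Hahn--Banach theorem now gives nonemptiness and \eqref{eq:dual}.
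\end{proof}

A field $\theta\in\Theta$ is tangentially differentiable almost everywhere on $\Gamma$. We write $\nabla_\tau\theta$ for its tangential Jacobian matrix, with $\nabla_\tau\theta\,\nn=0$.

\begin{defn}[Piecewise $\CC^1$ field]
A bounded matrix field on $\Gamma$ is \emph{piecewise continuous} if it is continuous outside a compact set of finite $(d-2)$-dimensional Hausdorff measure. A field $\theta\in\Theta$ is \emph{piecewise $\CC^1$ on $\Gamma$} if $\nabla_\tau\theta=P_\theta\Pi$ for some piecewise continuous $P_\theta$.
\end{defn}

These fields form a linear space. It contains $\CC^1\cap\Theta$, as well as the continuous finite element fields on a mesh of a polyhedral domain $\Omega_0$.

\begin{lem}\label{lem:pc}
If $P$ is piecewise continuous and $v\in V$, then $\lambda(\nn\cdot Pv)$ has the same value for all $\lambda\in\Lambda(\xi,\nn)$.
\end{lem}

\begin{proof}
By \eqref{eq:Y} and truncation, we may assume that $v$ is bounded. Take smooth functions $0\le\eta_j\le1$, equal to $1$ near the exceptional set of $P$, with $\eta_j\to0$ in $\HH^1$ (Appendix~\ref{app:cap}). Since $(1-\eta_j)P$ is continuous, there are smooth matrix fields $P_j$ with $|P-P_j|\le1/j+C\eta_j$ on $\Gamma$. By dominated convergence, $(1/j+C\eta_j)|v|\to0$ in $\HH^1$. Hence $\nn\cdot P_jv\to\nn\cdot Pv$ in $Y$, and $\lambda(\nn\cdot Pv)=-\lim_j\xi(P_jv)$.
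\end{proof}

\subsection{A scalar problem with a rough obstacle}\label{sec:scal}

Let $\omega$ be a bounded open set with $\CC^\infty$ boundary, and let $H:=\HH^{1/2}(\partial\omega,\R)$. Let $\sB:H\to H^*$ be bounded, symmetric and coercive, and assume that
\begin{equation}\label{eq:markov}
\dual{\sB y}{z}\le0\qquad\text{whenever }y,z\ge0\text{ and }yz=0.
\end{equation}
Let $h\in H^*$, and let $\psi\in\LL^2(\partial\omega)$ be such that $|\psi|$ is dominated by an element of $H$. We denote by $s(\psi,h)$ the minimizer of $\frac12\dual{\sB y}{y}-\dual hy$ over $\{y\in H\mid y\le\psi\}$. The map $s(\psi,\cdot):H^*\to H$ is Lipschitz, uniformly in $\psi$.

\begin{lem}\label{lem:scal}
Let $h,k\in H^*$, let $y_0:=s(0,h)$, and let $g\in\LL^2(\partial\omega)$ satisfy $|g|\le z$ for some $z\in H$. Then $q_t:=(s(tg,h+tk)-y_0)/t$ converges in $\LL^2(\partial\omega)$ to
\begin{equation}\label{eq:perron}
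s'_h(g,k):=\operatorname{ess\,sup}\big\{\varphi\in H\mid \exists c>0,\ \varphi\le g-cy_0,\ \sB\varphi\le k+c(h-\sB y_0)\big\}.
\end{equation}
Moreover, for $k,\tilde k\in H^*$, the difference $p:=s'_h(g,k)-s'_h(g,\tilde k)$ belongs to $H$ and satisfies $\dual{\sB p}{p}\le\dual{k-\tilde k}{p}$.
\end{lem}

\begin{proof}
We first recall that $y=s(\psi,h)$ is the greatest $\varphi\in H$ with $\varphi\le\psi$ and $\sB\varphi\le h$. Clearly $y$ has these two properties. If $\varphi$ has them, testing with $y+(\varphi-y)^+$ gives $\dual{\sB(\varphi-y)}{(\varphi-y)^+}\le0$. Then \eqref{eq:markov} and coercivity force $(\varphi-y)^+=0$.

Consequently $q_t$ is the greatest $\varphi$ satisfying the inequalities in \eqref{eq:perron} with $c=1/t$. As $y_0\le0$ and $h-\sB y_0\ge0$, the function $q_t$ increases when $t$ decreases. Replacing $g$ by $z$, we also get
\[
q_t\le z+\frac{s(0,h+t(k-\sB z))-y_0}{t},
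\]
and the right-hand side is bounded in $H$. Monotone convergence proves the first claim.

Let $p_t$ be the difference of the quotients associated with $k$ and $\tilde k$. The two problems have the same obstacle, so $\dual{\sB p_t}{p_t}\le\dual{k-\tilde k}{p_t}$. Thus $p_t\rightharpoonup p$ in $H$, and the inequality passes to the limit.
\end{proof}

\subsection{Lipschitz functions oscillating at all scales}\label{sec:osc}

Rapid oscillations of a boundary are known to strengthen a constraint on the normal component in the limit (see \cite{BLS,CFS}). The next lemma produces this effect with a single function. Let $Q\subset\R^{d-1}$ be an open cube, and let $X$ be the set of $1$-Lipschitz functions on $\overline Q$ that vanish on $\partial Q$.

\begin{lem}\label{lem:baire}
Let $\mathcal W$ be a countable union of compact subsets of $\LL^1(Q,\R)\times\LL^1(Q,\R^{d-1})$. There exists $h\in X$ such that, for all $(\alpha,\beta)\in\mathcal W$,
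\[
\alpha\le\nabla h\cdot\beta\ \text{ a.e. in }Q\quad\Longrightarrow\quad\alpha\le-|\beta|\ \text{ a.e. in }Q.
\]
\end{lem}

\begin{proof}
The set $X$ is complete for the $\HH^1$ distance. The pairs in $\mathcal W$ with $\int_Q(\alpha+|\beta|)^+>0$ form a countable union of compact sets. Let $\mathcal W_0$ be one of these, and let $F$ be the set of $h\in X$ such that $\alpha\le\nabla h\cdot\beta$ a.e.\ for some $(\alpha,\beta)\in\mathcal W_0$. By compactness $F$ is closed. By Baire's theorem, it suffices to prove that $F$ has empty interior.

Assume that $h$ is interior to $F$, and let $0<\varepsilon<1/2$. Divide $Q$ into $j^{d-1}$ equal cubes with centers $x_i$ and side $l_j$. Put $r:=\varepsilon l_j$ and
\[
h_j(x):=\max\Big\{(1-\varepsilon)h(x),\ \max_i\big[(1-\varepsilon)h(x_i)+\varepsilon r-|x-x_i|\big]\Big\}.
\]
The $i$-th cone lies below $(1-\varepsilon)h$ outside $B(x_i,r)$, and above it in $B_i:=B(x_i,\varepsilon r/2)$. Hence $h_j\in X$, we have $\nabla h_j=-(x-x_i)/|x-x_i|$ in $B_i$, and $h_j=(1-\varepsilon)h$ outside a set of measure $O(\varepsilon^{d-1})$. We can therefore fix $\varepsilon$ so small that $h_j\in F$ for all $j$.

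Along a subsequence, the corresponding pairs converge to some $(\alpha,\beta)\in\mathcal W_0$, and then $\int_Q(\alpha-\nabla h_j\cdot\beta)^+\to0$. On the other hand, the balls $B_i$ fill a fixed fraction of their cubes, so that
\[
\sum_i\int_{B_i}(\alpha-\nabla h_j\cdot\beta)^+\longrightarrow c\int_Q\int_{\mathbb S^{d-2}}(\alpha(x)+e\cdot\beta(x))^+\,\mathrm de\,\mathrm dx
\]
for some $c>0$. This is clear for continuous $\alpha,\beta$ and follows in general by density. Thus $\alpha+|\beta|\le0$ a.e., which contradicts $(\alpha,\beta)\in\mathcal W_0$.
\end{proof}

\section{Main results}\label{sec:main}

In Subsection~\ref{sec:setting} we transport the problem to $\Omega_0$ and study its multipliers. The material derivative is obtained in Subsection~\ref{sec:mat}. The energy is treated in Subsection~\ref{sec:energy}, which does not depend on Subsection~\ref{sec:mat}.

\subsection{Setting of the shape perturbation}\label{sec:setting}

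For small $\|\theta\|_\Theta$, the map $\mathrm{id}+\theta$ is bi-Lipschitz and preserves the uniform cone property, so $\Omega_\theta$ is a Lipschitz domain. Tangent vectors are transported by $\I+\nabla_\tau\theta$. Hence the outer normal to $\Omega_\theta$, composed with $\mathrm{id}+\theta$, is a positive multiple of
\[
\nn_\theta:=(\I+\nabla_\tau\theta^\top)^{-1}\nn=\nn+\nn'_\theta+O(\|\theta\|_\Theta^2)\quad\text{in }\LL^\infty(\Gamma,\R^d),\qquad\nn'_\theta:=-\nabla_\tau\theta^\top\nn .
\]
Note that $\nn'_\theta$ is tangential. By a change of variables, $\ub_\theta$ minimizes $\mathcal E_\theta(v):=\frac12a_\theta(v,v)-\ell_\theta(v)$ over $K(\nn_\theta)$, and $\J(\Omega_\theta)=\mathcal E_\theta(\ub_\theta)$, where
\begin{align*}
a_\theta(u,v)&:=\int_{\Omega_0}\det(\I+\nabla\theta)\,\A\big[\nabla u(\I+\nabla\theta)^{-1}\big]:\nabla v(\I+\nabla\theta)^{-1},\\
\ell_\theta(v)&:=\int_{\Omega_0}\det(\I+\nabla\theta)\,f\circ(\mathrm{id}+\theta)\cdot v .
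\end{align*}
In the norms of bilinear and linear forms on $V$, one has $a_\theta=a+a'_\theta+O(\|\theta\|_\Theta^2)$ and $\ell_\theta=\ell_0+\ell'_\theta+o(\|\theta\|_\Theta)$ (see \cite[Chapter~5]{HP}), with
\begin{align*}
a'_\theta(u,v)&:=\int_{\Omega_0}\dv(\theta)\A\nabla u:\nabla v-\A(\nabla u\nabla\theta):\nabla v-\A\nabla u:(\nabla v\nabla\theta),\\
\ell'_\theta(v)&:=\int_{\Omega_0}(f\dv\theta+\nabla f\,\theta)\cdot v .
\end{align*}
In particular $\ub_\theta$ is bounded in $V$. The reaction $\xi_\theta:=a_\theta(\ub_\theta,\cdot)-\ell_\theta$ is nonnegative on the cone $K(\nn_\theta)$ and vanishes at $\ub_\theta$. For small $\theta$ we have $\nu\cdot\nn_\theta\ge1$, and we choose $\lambda_\theta\in\Lambda(\xi_\theta,\nn_\theta)$. These multipliers are bounded in $Y^*$. We set
\[
\Lambda_0:=\Lambda(\xi_0,\nn),\qquad\cR(\theta):=\max_{\lambda\in\Lambda_0}\lambda(u_0\cdot\nn'_\theta),
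\]
and we denote by $\Lambda_0(\theta)$ the set of maximizers. Every $\lambda\in\Lambda_0$ satisfies $\lambda(|u_0\cdot\nn|)=\xi_0(u_0)=0$, hence
\begin{equation}\label{eq:compl}
\lambda(b\,u_0\cdot\nn)=0\qquad\text{for all }b\in\LL^\infty(\Gamma).
\end{equation}
If $\theta$ is piecewise $\CC^1$ on $\Gamma$, then \eqref{eq:compl} and Lemma~\ref{lem:pc} give
\begin{equation}\label{eq:Rpc}
\cR(\theta)=\lambda(u_0\cdot\nn'_\theta)=-\lambda(\nn\cdot P_\theta u_0)\qquad\text{for every }\lambda\in\Lambda_0 .
\end{equation}
We say that \emph{the pressure is in $\LL^2$} if $\xi_0(v)=\int_\Gamma\sigma_\nn\,v\cdot\nn$ for some nonpositive $\sigma_\nn\in\LL^2(\Gamma)$. In that case $g\mapsto-\int_\Gamma\sigma_\nn g$ is one element of $\Lambda_0$.

\begin{lem}\label{lem:stab}
One has $\|\ub_\theta-u_0\|+\|\xi_\theta-\xi_0\|_{V^*}\le C\|\theta\|_\Theta^{1/2}$ for small $\theta$. For fixed $\theta\in\Theta$ and $t_j\to0^+$, every weak-$*$ cluster point of $(\lambda_{t_j\theta})$ belongs to $\Lambda_0(\theta)$. Moreover
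\begin{equation}\label{eq:limits}
\lambda_{t\theta}(u_0\cdot\nn'_\theta)\to\cR(\theta)\qquad\text{and}\qquad\xi_0(\ub_{t\theta})/t\to\cR(\theta).
\end{equation}
\end{lem}

\begin{proof}
Put $\delta:=\|\theta\|_\Theta$ and $\rho:=\|\ub_\theta-u_0\|$, and let $\lambda\in\Lambda_0(\theta)$. From $u_0\cdot\nn\le0$, $\ub_\theta\cdot\nn_\theta\le0$ and \eqref{eq:Y}, we get
\begin{align}
-\xi_\theta(u_0)&=\lambda_\theta(u_0\cdot\nn_\theta)\le\lambda_\theta(u_0\cdot\nn'_\theta)+C\delta^2,\label{eq:up}\\
\xi_0(\ub_\theta)&=-\lambda(\ub_\theta\cdot\nn)\ge\lambda\big(\ub_\theta\cdot(\nn_\theta-\nn)\big)\ge\cR(\theta)-C\delta(\delta+\rho).\label{eq:low}
\end{align}
Since $\xi_\theta-\xi_0=a(\ub_\theta-u_0,\cdot)+O(\delta)$, we also have
\[
\rho^2-C\delta\rho\le(\xi_\theta-\xi_0)(\ub_\theta-u_0)=-\xi_\theta(u_0)-\xi_0(\ub_\theta).
\]
These three inequalities give $\rho^2\le C\delta$, hence the first claim. Applied to $t\theta$, they then give
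\begin{equation}\label{eq:sand}
\cR(\theta)-Ct^{1/2}\le\xi_0(\ub_{t\theta})/t\le\lambda_{t\theta}(u_0\cdot\nn'_\theta)+Ct^{1/2}.
\end{equation}
For $v\in V$, one has $\lambda_{t\theta}(v\cdot\nn)=-\xi_{t\theta}(v)+O(t)\to-\xi_0(v)$. So every cluster point belongs to $\Lambda_0$, and it is a maximizer by \eqref{eq:sand}. Cluster points exist along every sequence $t_j\to0^+$ by the Banach--Alaoglu theorem. This proves the first limit in \eqref{eq:limits}, and \eqref{eq:sand} gives the second.
\end{proof}

\subsection{Rough obstacles and material derivative}\label{sec:mat}

Let $\Gr$ be the set of points of $\Gamma\setminus\overline{\GD}$ near which $\Gamma$ is of class $\CC^\infty$. In this subsection only, we assume:
\begin{itemize}
\item[(H1)] $d=2$, or $\A$ is isotropic;
\item[(H2)] $K:=K(\nn)$ is polyhedric, that is, $\overline{\R_+(K-u)}\cap\ker\xi=\overline{\R_+(K-u)\cap\ker\xi}$ whenever $u\in K$ and $\xi\in V^*$ is nonnegative on $K-u$.
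\end{itemize}
Polyhedricity is also the property on which \cite{JdC} rests. It is classical for smooth $\Gamma$ (see \cite[Section~4.6]{SZ} and \cite[Lemma~5.2.9]{Mau}, and compare Remark~\ref{rem:poly}). We use it only through the theorem of Mignot and Haraux \cite{Mig,Har}: the projection onto a polyhedric set is directionally differentiable at every point.

Fix a compact set $\Sigma\subset\Gr$, and let $Y_\Sigma:=\{g\in Y\mid g=0\text{ on }\Gamma\setminus\Sigma\}$. For $\psi\in Y_\Sigma$ and $\ell\in V^*$, let $S(\psi,\ell)$ be the minimizer of $\frac12a(v,v)-\ell(v)$ over $\{v\in V\mid v\cdot\nn\le\psi\text{ on }\Gamma\}$. Thus $u_0=S(0,\ell_0)$, and $S(\psi,\cdot):V^*\to V$ is $1$-Lipschitz.

\begin{defn}[$\Sigma$-convergence]
A sequence in $V$ is \emph{$\Sigma$-convergent} if it converges in $\HH^{1/2}(\Omega_0,\R^d)$, if it converges in $\HH^1(\Omega_0\setminus\overline U,\R^d)$ for every open set $U\supset\Sigma$, and if its traces converge in $\LL^2(\Gamma,\R^d)$. The limit of the traces is called the boundary value of the limit.
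\end{defn}

We now localize near $\Sigma$. Choose an open set $U\supset\Sigma$, as small as we wish, with $\overline U\cap\Gamma\subset\Gr$, and an open set $\omega\subset\Omega_0$ with $\CC^\infty$ boundary such that $\omega\cap U=\Omega_0\cap U$. Functions supported in $U$ are viewed on either domain, or on either boundary. Choose an open set $O$ with $\Sigma\subset O$ and $\overline O\subset U$, and smooth functions $\chi_1,\chi_2,\zeta$ with values in $[0,1]$ such that
\[
\chi_1^2+\chi_2^2=1,\qquad\chi_2\in\CC_c^\infty(U),\quad\chi_2=1\text{ near }\overline O,\qquad\zeta\in\CC_c^\infty(O),\quad\zeta=1\text{ on }\Sigma.
\]
Let $a_\omega$, $\sE$ and $\sT=\sB+\sR$ be given by Proposition~\ref{prop:dn}. This is the only use of (H1). For $F\in\HH^1(\omega,\R^d)^*$, let $\sG F$ minimize $\frac12a_\omega(v,v)-F(v)$ among the fields with $v\cdot\nn=0$ on $\partial\omega$. These fields form the $a_\omega$-orthogonal complement of $\sE H$.

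For $w\in W:=\LL^2(\Omega_0,\R^d)\cap\HH^1(\Omega_0\setminus\overline O,\R^d)$, define $c_1(w)\in V^*$ and $c_2(w)\in\HH^1(\omega,\R^d)^*$ by
\begin{align*}
c_1(w)(v)&:=\int_{\Omega_0}\A(w\nabla\chi_1^\top):\nabla v-\A\nabla w:(v\nabla\chi_1^\top),\\
c_2(w)(v)&:=\int_\omega\A(w\nabla\chi_2^\top):\nabla v-\A\nabla w:(v\nabla\chi_2^\top)+\chi_2w\cdot v .
\end{align*}
For $w\in V$ these are the commutators
\begin{equation}\label{eq:comm}
c_1(w)(v)=a(\chi_1w,v)-a(w,\chi_1v),\qquad c_2(w)(v)=a_\omega(\chi_2w,v)-a(w,\chi_2v).
\end{equation}
We write $(\chi_i\ell)(v):=\ell(\chi_iv)$ and set
\[
F_i:=\chi_i\ell_0+c_i(u_0),\qquad y_0:=\chi_2u_0\cdot\nn,\qquad h_0:=\sE^*F_2-\sR y_0 .
\]
Finally, $S_1':V^*\to V$ is the directional derivative of $S(0,\cdot)$ at $F_1$, which exists by (H2).

\begin{prop}[Derivative with respect to a rough obstacle]\label{prop:obst}
Let $t_j\to0^+$, $g_j\to g$ in $Y_\Sigma$ and $k_j\to k$ in $V^*$. Then $(S(t_jg_j,\ell_0+t_jk_j)-u_0)/t_j$ is $\Sigma$-convergent. Its limit, denoted by $S'(g,k)$, is the first component of the unique solution $(w,q)\in W\times\LL^2(\partial\omega)$ of
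\begin{equation}\label{eq:sys}
\left\{
\begin{aligned}
\chi_1w&=S_1'\big(\chi_1k+c_1(w)\big),\\
\chi_2w&=\sE q+\sG\big(\chi_2k+c_2(w)\big),\\
q&=s'_{h_0}\big(g,\ \sE^*(\chi_2k+c_2(w))-\sR q\big).
\end{aligned}\right.
\end{equation}
\end{prop}

\begin{proof}
\emph{Step 1: a Lipschitz estimate.} Put $N(w):=\|w\|_{\HH^{1/2}(\Omega_0)}+\|w\|_W+\|w\|_{\LL^2(\Gamma)}$. We claim that
\begin{equation}\label{eq:lip}
N\big(S(\psi,\ell)-S(\tilde\psi,\tilde\ell)\big)\le C\big(\|\psi-\tilde\psi\|_Y+\|\ell-\tilde\ell\|_{V^*}\big).
\end{equation}
We may assume $\ell=\tilde\ell$. Call the two solutions $u$ and $\tilde u$, and let $w:=u-\tilde u$. Take $z\in Z$ with $|\psi-\tilde\psi|\le z$. Replacing $z$ by $\zeta z$, we may assume that $z$ vanishes outside $\operatorname{supp}\zeta$. Define
\[
y:=\chi_2w\cdot\nn\in H,\qquad p:=\max(-z,\min(y,z))\in H,\qquad r:=w-\chi_2\sE p\in V .
\]
Let $\eta$ be smooth, with $\eta=0$ on $\operatorname{supp}\zeta$ and $\eta=1$ outside $O$. Then $a_\omega(\sE p,\eta^2\sE p)=\dual{\sT p}{\eta^2p}=0$, so that
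\[
a_\omega(\eta\sE p,\eta\sE p)=\int_\omega\A(\sE p\,\nabla\eta^\top):(\sE p\,\nabla\eta^\top)\le C\|\sE p\|_{\LL^2(\omega)}^2 .
\]
With Proposition~\ref{prop:dn} and $|p|\le z$, this gives
\begin{equation}\label{eq:Ep}
N(\chi_2\sE p)+\|\sE p\|_{\LL^2(\omega)}+\|\nabla\sE p\|_{\LL^2(\omega\setminus\overline O)}\le C\|p\|_{\LL^2(\partial\omega)}\le C\|z\|_{\HH^1}.
\end{equation}

It remains to bound $r$. On $\Gamma$ we have $r\cdot\nn=(w\cdot\nn-z)^+-(w\cdot\nn+z)^-$. Where $w\cdot\nn>z$,
\[
(u-r)\cdot\nn\le u\cdot\nn\le\psi\qquad\text{and}\qquad(\tilde u+r)\cdot\nn=u\cdot\nn-z\le\tilde\psi .
\]
The case $w\cdot\nn<-z$ is symmetric, and elsewhere $r\cdot\nn=0$. So $u-r$ and $\tilde u+r$ are admissible in the variational inequalities of $u$ and $\tilde u$. Adding these inequalities yields $a(w,r)\le0$. Since $\nabla\chi_2=0$ near $\overline O$ and $\chi_2r\cdot\nn=y-p$, we deduce from \eqref{eq:Ep} that
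\[
\|r\|^2\le-a(\chi_2\sE p,r)\le-a_\omega(\sE p,\chi_2r)+C\|z\|_{\HH^1}\|r\|=-\dual{\sB p+\sR p}{y-p}+C\|z\|_{\HH^1}\|r\| .
\]
Now $y-p=(y-z)^+-(y+z)^-$. We apply \eqref{eq:markov} to the pairs $(z-p,(y-z)^+)$ and $(z+p,(y+z)^-)$ and obtain
\[
\dual{\sB p}{y-p}\ge\dual{\sB z}{|y-p|}\ge-C\|z\|_{\HH^1}\|r\| .
\]
As $\sR$ is bounded on $\LL^2(\partial\omega)$, we also have $|\dual{\sR p}{y-p}|\le C\|z\|_{\HH^1}\|r\|$. Hence $\|r\|\le C\|z\|_{\HH^1}$, which proves \eqref{eq:lip}.

\emph{Step 2: localization.} By \eqref{eq:lip}, we may assume $g_j=g$ and $k_j=k$. Write $v_t:=S(tg,\ell_0+tk)=u_0+tw_t$ and $q_t:=\chi_2w_t\cdot\nn$. Then $N(w_t)$ is bounded.

One has $\chi_1v_t\in K$. For $v\in K$, the field $v_t+\chi_1(v-\chi_1v_t)=(1-\chi_1^2)v_t+\chi_1v$ is admissible for $v_t$. Testing with it and using \eqref{eq:comm}, we find
\begin{equation}\label{eq:loc1}
\chi_1v_t=S\big(0,\ F_1+t(\chi_1k+c_1(w_t))\big).
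\end{equation}
Likewise $\chi_2v_t\cdot\nn\le tg$ on $\partial\omega$, and $v_t+\chi_2(v-\chi_2v_t)$ is admissible for $v_t$ whenever $v\in\HH^1(\omega,\R^d)$ and $v\cdot\nn\le tg$ on $\partial\omega$. So $\chi_2v_t$ solves the problem on $\omega$ with form $a_\omega$, obstacle $tg$ and load $F_2+t(\chi_2k+c_2(w_t))$. Both statements also hold at $t=0$. Splitting the problem on $\omega$ along $\sE H$ and its orthogonal complement gives $y_0=s(0,h_0)$ and
\begin{equation}\label{eq:loc2}
\begin{aligned}
\chi_2w_t&=\sE q_t+\sG\big(\chi_2k+c_2(w_t)\big),\\
y_0+tq_t&=s\Big(tg,\ h_0+t\big[\sE^*(\chi_2k+c_2(w_t))-\sR q_t\big]\Big).
\end{aligned}
\end{equation}

\emph{Step 3: compactness.} Every sequence $t\to0^+$ has a subsequence along which $w_t\to w$ in $\LL^2(\Omega_0)$ and weakly in $W$, and $q_t\rightharpoonup q$ in $\LL^2(\partial\omega)$. The embeddings of $\LL^2$ into the duals of $\HH^1$ and of $H$ are compact. Therefore $c_i(w_t)\to c_i(w)$ and $\sR q_t\to\sR q$ strongly in the respective dual spaces.

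The maps $S$ and $s$ are Lipschitz in the load. Hence \eqref{eq:loc1} shows that $\chi_1w_t$ converges in $V$, while \eqref{eq:loc2} and Lemma~\ref{lem:scal} show that $q_t$ converges strongly in $\LL^2(\partial\omega)$. By Proposition~\ref{prop:dn}, $\chi_2w_t$ then converges in $\HH^{1/2}(\omega)$, and its trace converges in $\LL^2(\partial\omega)$. The limits satisfy \eqref{eq:sys}. Since $w_t=\chi_1(\chi_1w_t)+\chi_2(\chi_2w_t)$, the subsequence converges in $\HH^{1/2}(\Omega_0)$, in $\HH^1(\Omega_0\setminus\overline U)$ and in $\LL^2(\Gamma)$.

\emph{Step 4: uniqueness.} Let $(e,p)$ be the difference of two solutions of \eqref{eq:sys}. The inequality $\|S(0,\ell)-S(0,\tilde\ell)\|^2\le(\ell-\tilde\ell)(S(0,\ell)-S(0,\tilde\ell))$ passes to directional derivatives. Thus $\chi_1e\in V$ and
\[
a(\chi_1e,\chi_1e)\le c_1(e)(\chi_1e).
\]
By Lemma~\ref{lem:scal}, $p\in H$ and $\dual{\sB p}{p}\le c_2(e)(\sE p)-\dual{\sR p}{p}$, that is, $a_\omega(\sE p,\sE p)\le c_2(e)(\sE p)$. Hence $\chi_2e=\sE p+\sG c_2(e)$ belongs to $\HH^1(\omega,\R^d)$ and, by orthogonality,
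\[
a_\omega(\chi_2e,\chi_2e)\le c_2(e)(\chi_2e).
\]
In particular $e=\chi_1^2e+\chi_2^2e\in V$. By \eqref{eq:comm}, the last two displays read $a(e,\chi_i^2e)\le0$ for $i=1,2$. Their sum gives $e=0$, and then $p=0$. So the whole family $(w_t)$ converges. As $U$ can be taken arbitrarily small, the proof is complete.
\end{proof}

We can now prove the first main result. Below, $\mu$ is the contact pressure on $\Gr$, viewed as a measure (see Appendix~\ref{app:cap}).

\begin{thm}[Material derivative]\label{thm:mat}
Assume \textup{(H1)} and \textup{(H2)}. Let $\theta\in\Theta$, and assume that there are a compact set $\Sigma\subset\Gr$ and $M\in\WW^{1,\infty}(\R^d,\R^{d\times d})$ such that
\begin{equation}\label{eq:H3}
\nabla_\tau\theta=M\Pi\qquad\text{on }\Gamma\setminus\Sigma .
\end{equation}
Then every sequence $t_j\to0^+$ has a subsequence along which $(\ub_{t\theta}-u_0)/t$ is $\Sigma$-convergent. In particular, $\|\ub_{t\theta}-u_0\|_{\HH^{1/2}(\Omega_0)}=O(t)$. Assume in addition one of the following conditions:
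\begin{itemize}
\item[\textup{(a)}] $\theta$ is piecewise $\CC^1$ on $\Gamma$;
\item[\textup{(b)}] $d=2$ and $u_0\ne0$ $\mu$-almost everywhere on $\Sigma$.
\end{itemize}
Then the whole family $\Sigma$-converges to
\[
\ub_0':=Mu_0+S'(-u_0\cdot m',k),
\]
where $m':=\Pi M^\top\nn+\nn'_\theta$ and, for any choice of $\lambda\in\Lambda_0(\theta)$,
\begin{equation}\label{eq:k}
k(v):=\ell'_\theta(v)-a'_\theta(u_0,v)-a(Mu_0,v)-\xi_0(Mv)-\lambda(v\cdot m').
\end{equation}
\end{thm}

\begin{proof}
\emph{Step 1: reduction to an obstacle.} Let $\tilde u_t:=(\I+tM)^{-1}\ub_{t\theta}$. By Lemma~\ref{lem:stab}, $\tilde u_t\to u_0$ in $V$. Write $(\I+tM^\top)\nn_{t\theta}=\kappa_tm_t$, where $\kappa_t$ is scalar and $m_t\cdot\nn=1$. In $\LL^\infty(\Gamma)$ we have $\kappa_t=1+O(t)$ and $m_t=\nn+tm'+O(t^2)$. On $\Gamma\setminus\Sigma$, every tangent vector $b$ satisfies
\[
\kappa_tm_t\cdot b=\nn_{t\theta}\cdot(\I+t\nabla_\tau\theta)b=0,
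\]
so $m_t=\nn$ and $m'=0$ there.

Put $\tilde\lambda_t(g):=\lambda_{t\theta}(\kappa_tg)$ and $\tau_t(v):=\tilde\lambda_t(v\cdot(m_t-\nn))/t$. For $v\in V$,
\[
\xi_{t\theta}((\I+tM)v)=-\tilde\lambda_t(v\cdot m_t)=-\tilde\lambda_t(v\cdot\nn)-t\tau_t(v).
\]
By the expansions of $a_{t\theta}$ and $\ell_{t\theta}$, the left-hand side equals $a(\tilde u_t,v)-\ell_0(v)-tk_t(v)$, where $k_t$ converges in $V^*$ to the sum of the first four terms of \eqref{eq:k}. Thus
\[
a(\tilde u_t,v)+\tilde\lambda_t(v\cdot\nn)=\ell_0(v)+t(k_t-\tau_t)(v)\qquad\text{for all }v\in V .
\]
Let $g_t:=-\tilde u_t\cdot(m_t-\nn)/t$. By \eqref{eq:Y}, $g_t\to-u_0\cdot m'$ in $Y_\Sigma$. Moreover $\tilde u_t\cdot\nn-tg_t=\tilde u_t\cdot m_t$ is nonpositive, and $\tilde\lambda_t(\tilde u_t\cdot m_t)=-\xi_{t\theta}(\ub_{t\theta})=0$. As $\tilde\lambda_t$ is positive, we get $\tilde\lambda_t((v-\tilde u_t)\cdot\nn)\le0$ whenever $v\cdot\nn\le tg_t$. This means that
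\begin{equation}\label{eq:red}
\tilde u_t=S\big(tg_t,\ \ell_0+t(k_t-\tau_t)\big).
\end{equation}

\emph{Step 2: compactness of the tangential load.} By \eqref{eq:bound}, $|\tau_t(v)|\le-C\xi_{t\theta}(|v|\nu)$. So, along a subsequence of any $t_j\to0^+$, the forms $\tau_{t_j}$ converge weakly in $V^*$ to some $\tau$. Let $v_j\rightharpoonup v$ in $V$. Then $|v_j-v|\nu$ is bounded in $V$ and tends to $0$ in $\LL^2$, hence it tends to $0$ weakly in $V$. Since $\xi_{t_j\theta}\to\xi_0$ strongly, we get $\tau_{t_j}(v_j-v)\to0$, and therefore $(\tau_{t_j}-\tau)(v_j)\to0$. Applying this, along subsequences, to unit vectors at which $\tau_{t_j}-\tau$ attains its norm, we see that $\tau_{t_j}\to\tau$ strongly.

Furthermore $\tau_t(v)=\lambda_{t\theta}(v\cdot m')+O(t)$. By Lemma~\ref{lem:stab}, there is $\lambda\in\Lambda_0(\theta)$ with $\tau(v)=\lambda(v\cdot m')$ for all $v\in V$. We apply Proposition~\ref{prop:obst} to \eqref{eq:red} and use $\ub_{t\theta}=\tilde u_t+tM\tilde u_t$. This proves the first claim, and the limit has the announced form for this $\lambda$.

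\emph{Step 3: independence of the multiplier.} Let $\lambda_1,\lambda_2\in\Lambda_0(\theta)$ and $\delta:=\lambda_1-\lambda_2$. It remains to show that $\delta(v\cdot m')=0$ for all $v\in V$. We have $m'=\zeta m'$, and $\zeta M\Pi$ is continuous on $\Gamma$. So Lemma~\ref{lem:pc} gives
\begin{equation}\label{eq:delta}
\delta(v\cdot m')=\delta(\zeta v\cdot\nn'_\theta).
\end{equation}
In case (a), $\zeta v\cdot\nn'_\theta=-\nn\cdot(\zeta P_\theta\Pi)v$, and Lemma~\ref{lem:pc} applies again.

Consider case (b). For smooth $0\le\varphi\le1$, the form $g\mapsto\lambda_1(\varphi g)+\lambda_2((1-\varphi)g)$ belongs to $\Lambda_0$. Maximality of $\lambda_2$ gives $\delta(\varphi u_0\cdot\nn'_\theta)\le0$. Exchanging $\lambda_1$ and $\lambda_2$ gives equality, which extends by linearity to all smooth $\varphi$. By \eqref{eq:delta}, $\delta(\varphi u_0\cdot m')=0$. Let $b$ be a smooth unit tangent field on $\Gr$. Since $m'$ is bounded and parallel to $b$,
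\[
|\delta(v\cdot m')|=|\delta((v-\varphi u_0)\cdot m')|\le C\int\zeta\,|v\cdot b-\varphi\,u_0\cdot b|\,\mathrm d\mu ,
\]
with $C$ independent of $\varphi$ and $\zeta$. Letting $\zeta$ decrease to the indicator function of $\Sigma$, we may integrate over $\Sigma$ only. By \eqref{eq:compl}, $u_0\cdot\nn=0$ $\mu$-a.e., so $u_0\cdot b\ne0$ $\mu$-a.e.\ on $\Sigma$. The quotient $(v\cdot b)/(u_0\cdot b)$ belongs to $\LL^1(\Sigma,|u_0\cdot b|\mu)$, in which smooth functions are dense. The integral can therefore be made arbitrarily small.
\end{proof}

\begin{rem}
Condition \eqref{eq:H3} holds if $\theta$ is of class $\WW^{2,\infty}$ near $\Gamma\setminus\Gr$: take for $M$ a cutoff of $\nabla\theta$. If $\Gamma\setminus\GD$ is a union of smooth components of $\Gamma$, it holds with $M=0$ for every $\theta\in\Theta$ vanishing on $\GD$. If $\theta\in\WW^{2,\infty}$, one can take $\Sigma=\emptyset$ and $M=\nabla\theta$. Then (H1) is not used, $m'=0$, the convergence takes place in $V$, and we recover the derivative of \cite[Theorem~3.5]{JdC}.
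\end{rem}

\begin{cor}\label{cor:mat}
Consider the framework of Theorem~\ref{thm:mat}, in case \textup{(a)} or \textup{(b)}.
\begin{enumerate}
\item If $\Phi\in\CC^1(\R^d,\R)$ and $|\nabla\Phi(y)|\le C(1+|y|)$, then $t\mapsto\int_{\Omega_{t\theta}}\Phi(u_{t\theta})$ has at $0$ the right derivative $\int_{\Omega_0}\Phi(u_0)\dv\theta+\nabla\Phi(u_0)\cdot\ub_0'$.
\item The boundary value of $\ub_0'$ satisfies $\ub_0'\cdot\nn\le\nn\cdot\nabla_\tau\theta\,u_0$ on $\{u_0\cdot\nn=0\}$. In case \textup{(a)}, if the pressure is in $\LL^2$, equality holds on $\{\sigma_\nn<0\}$.
\end{enumerate}
\end{cor}

\begin{proof}
The first item follows from a change of variables and the $\LL^2$ convergence of $w_t:=(\ub_{t\theta}-u_0)/t$. On $\{u_0\cdot\nn=0\}$ we have $w_t\cdot\nn\le-\ub_{t\theta}\cdot(\nn_{t\theta}-\nn)/t$, which gives $\ub_0'\cdot\nn+u_0\cdot\nn'_\theta\le0$ in the limit. In case (a) with pressure in $\LL^2$, \eqref{eq:limits} and \eqref{eq:Rpc} give $\int_\Gamma\sigma_\nn(\ub_0'\cdot\nn+u_0\cdot\nn'_\theta)=0$. The integrand is nonnegative, because $u_0\cdot\nn=0$ on $\{\sigma_\nn<0\}$. Hence it vanishes.
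\end{proof}

\subsection{Shape gradient of the energy functional}\label{sec:energy}

From now on, (H1), (H2) and \eqref{eq:H3} are no longer assumed. We define the continuous linear form
\begin{align*}
\cL(\theta)&:=\tfrac12a'_\theta(u_0,u_0)-\ell'_\theta(u_0)\\
&\phantom{:}=\int_{\Omega_0}\frac{\dv\theta}{2}\,\A\ee(u_0):\ee(u_0)-\A\ee(u_0):\nabla u_0\nabla\theta-(f\dv\theta+\nabla f\,\theta)\cdot u_0 .
\end{align*}

\begin{thm}[Derivative of the energy]\label{thm:energy}
For every $\theta\in\Theta$, the quotient $(\J(\Omega_{t\theta})-\J(\Omega_0))/t$ converges to
\begin{equation}\label{eq:grad}
\J'(\Omega_0)(\theta)=\cL(\theta)+\cR(\theta)=\cL(\theta)+\inf\big\{\xi_0(w)\mid w\in V,\ w\cdot\nn\le\nn\cdot\nabla_\tau\theta\,u_0\text{ on }\Gamma\big\}.
\end{equation}
The map $\J'(\Omega_0)$ is sublinear and continuous on $\Theta$. It is linear on the space of fields that are piecewise $\CC^1$ on $\Gamma$. For such fields, if the pressure is in $\LL^2$, then
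\begin{equation}\label{eq:gradL2}
\J'(\Omega_0)(\theta)=\cL(\theta)+\int_\Gamma\sigma_\nn\,\nn\cdot\nabla_\tau\theta\,u_0 .
\end{equation}
\end{thm}

\begin{proof}
By convexity, and since $\xi_0(u_0)=\xi_\theta(\ub_\theta)=0$,
\[
\mathcal E_0(\ub_\theta)\ge\J(\Omega_0)+\xi_0(\ub_\theta),\qquad\mathcal E_\theta(u_0)\ge\J(\Omega_\theta)+\xi_\theta(u_0).
\]
Since $\ub_\theta\to u_0$, the function $\mathcal E_\theta-\mathcal E_0$ takes the value $\cL(\theta)+o(\|\theta\|_\Theta)$ both at $u_0$ and at $\ub_\theta$. With \eqref{eq:up} and \eqref{eq:low}, we obtain
\begin{equation}\label{eq:two}
\cR(\theta)-o(\|\theta\|_\Theta)\le\J(\Omega_\theta)-\J(\Omega_0)-\cL(\theta)\le\lambda_\theta(u_0\cdot\nn'_\theta)+o(\|\theta\|_\Theta).
\end{equation}
Replace $\theta$ by $t\theta$, divide by $t$ and use \eqref{eq:limits}. This gives the first expression in \eqref{eq:grad}, and \eqref{eq:dual} gives the second. The function $\cR$ is a maximum of uniformly bounded linear forms, so it is sublinear and continuous. The remaining claims follow from \eqref{eq:Rpc}.
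\end{proof}

\begin{rem}
For $\theta\in\WW^{2,\infty}$, \eqref{eq:Rpc} gives $\cR(\theta)=\xi_0(\nabla\theta\,u_0)=\dual{\A\ee(u_0)\nn}{\nabla\theta\,u_0}$. After an integration by parts in the last term of $\cL$, \eqref{eq:grad} becomes the formula of \cite[Theorem~3.10]{JdC}.
\end{rem}

The last theorem says exactly when a shape gradient exists on the whole of $\Theta$. If the pressure is in $\LL^2$, its third condition means that $\sigma_\nn u_0=0$ on $\Gamma$.

\begin{thm}[Sliding is the only obstruction]\label{thm:dich}
The following conditions are equivalent:
\begin{enumerate}
\item $\theta\in\Theta\mapsto\J(\Omega_\theta)$ is Fr\'echet differentiable at $0$;
\item $\J'(\Omega_0)$ is linear on $\Theta$;
\item $\xi_0(|u_0|\nu)=0$.
\end{enumerate}
In that case $\J'(\Omega_0)=\cL$. If $\xi_0(\varphi|u_0|\nu)\ne0$ for some smooth $\varphi\ge0$ vanishing near $\overline{\GD}$, then linearity already fails among the fields that vanish on $\GD$.
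\end{thm}

\begin{proof}
Assume 3. By \eqref{eq:bound} and Lemma~\ref{lem:stab}, $\cR=0$ and
\[
|\lambda_\theta(u_0\cdot\nn'_\theta)|\le-C\|\theta\|_\Theta\,\xi_\theta(|u_0|\nu)=o(\|\theta\|_\Theta).
\]
So \eqref{eq:two} gives 1, with derivative $\cL$. Clearly 1 implies 2.

Assume that 3 fails, and fix $\lambda\in\Lambda_0$. Then $\lambda(|u_0|)>0$. By a partition of unity, $\lambda(\varphi|u_0|)>0$ for some smooth $0\le\varphi\le1$ supported in a cylinder $Q\times(-2\varrho,2\varrho)$ in which, in suitable coordinates $x=(\hat x,x_d)$, the set $\Omega_0$ is $\{x_d<\gamma(\hat x)\}$. Here $Q$ is a cube, $\gamma$ is Lipschitz and $|\gamma|<\varrho$. Under the last assumption of the theorem, the cylinder can be chosen disjoint from $\overline{\GD}$.

On the graph, $\nn_d\ge c>0$, so $|u_0|\le C(|\hat u_0|+|u_0\cdot\nn|)$, where $\hat u_0$ collects the first $d-1$ components of $u_0$. By \eqref{eq:compl}, it follows that $\lambda(\varphi|\hat u_0|)>0$.

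We view functions on the graph as functions on $Q$. The trace operator from $V$ to $\LL^2(\Gamma,\R^d)$ is compact, so Lemma~\ref{lem:baire} applies to
\[
\mathcal W:=\{(w\cdot\nn/\nn_d,\ \pm\hat u_0)\mid w\in V\}.
\]
Let $h$ be the resulting function, extended by zero. Take $\chi\in\CC_c^\infty(-2\varrho,2\varrho)$ equal to $1$ on $[-\varrho,\varrho]$, and set $\theta(x):=h(\hat x)\chi(x_d)e_d$. Up to a bounded multiple of $u_0\cdot\nn$, the function $u_0\cdot\nn'_\theta$ equals $-\nn_d\nabla h\cdot\hat u_0$ on the graph and $0$ elsewhere. By \eqref{eq:compl} and \eqref{eq:dual}, $\cR(\pm\theta)$ is therefore the infimum of $\xi_0(w)$ over the $w\in V$ with
\[
w\cdot\nn\le\pm\nn_d\nabla h\cdot\hat u_0\ \text{ on the graph},\qquad w\cdot\nn\le0\ \text{ on the rest of }\Gamma .
\]
By the choice of $h$, such a field satisfies $w\cdot\nn\le-\nn_d|\hat u_0|$ on the graph, hence $w\cdot\nn\le-c\varphi|\hat u_0|$ on $\Gamma$. So $\xi_0(w)=-\lambda(w\cdot\nn)\ge c\lambda(\varphi|\hat u_0|)$. We conclude that
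\[
\J'(\Omega_0)(\theta)+\J'(\Omega_0)(-\theta)=\cR(\theta)+\cR(-\theta)\ge2c\lambda(\varphi|\hat u_0|)>0,
\]
and 2 fails.
\end{proof}

\section{Examples}\label{sec:ex}

In this section we show that the phenomena described above already occur for smooth data.

\subsection{A smooth sliding contact}

Let $\A$ be isotropic and $\Gamma$ be of class $\CC^\infty$, so that (H1) and (H2) hold. Assume that $\Omega_0$ coincides with $\{x_d<0\}$ in the cube $(-2,2)^d$, and that this cube does not meet $\overline{\GD}$. Let $Q:=(-1,1)^{d-1}$. Take a nonnegative $\varphi\in\CC_c^\infty((-2,2)^{d-1})$ equal to $1$ on $Q$, and $\chi\in\CC_c^\infty(-2,2)$ equal to $1$ near $0$. Set
\[
u_0(x):=\chi(x_d)\big(\varphi(\hat x)e_1+x_d\,b(\hat x)\big),\qquad f:=-\dv(\A\ee(u_0)).
\]
The linear map $b\mapsto\A(be_d^\top)e_d$ is positive definite. We can thus choose $b$, smooth and supported in $\operatorname{supp}\varphi$, so that $\A\ee(u_0)e_d=-\varphi e_d$ on $\{x_d=0\}$. Then $u_0$ solves (SP$_0$), with $u_0\cdot\nn=0$ and $\sigma_\nn=-\varphi$. On $Q\times\{0\}$ the body slides by $e_1$ under unit pressure.

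\subsection{Three deformation fields}

For $h$ Lipschitz and supported in $\overline Q$, let $\theta(x):=h(\hat x)\chi(x_d)e_d$. Then $\theta=0$ on $\GD$, condition \eqref{eq:H3} holds with $M=0$ and $\Sigma=\overline Q\times\{0\}$, and $\nn\cdot\nabla_\tau\theta\,u_0=\partial_1h$ on $\Sigma$. If $\theta$ is piecewise $\CC^1$ on $\Gamma$, Corollary~\ref{cor:mat} gives $\ub_0'\cdot\nn=\partial_1h$ on $Q$. If moreover $(\ub_{t\theta}-u_0)/t$ is bounded in $\HH^s(\Omega_0)$ along some sequence $t\to0^+$, with $1/2<s\le1$, then the trace theorem forces $\partial_1h\in\HH^{s-1/2}(Q)$.

\paragraph{A $\CC^1$ field.}
Let $h(\hat x):=\eta(\hat x)\sum_{j\ge1}j^{-2}2^{-j}\sin(2^jx_1)$, where $\eta\in\CC_c^\infty(Q)$ equals $1$ near $0$. Then $\theta$ is of class $\CC^1$. Near $0$, $\partial_1h$ is the lacunary series $\sum_jj^{-2}\cos(2^jx_1)$, which belongs to no space $\HH^\varepsilon$ with $\varepsilon>0$. Hence $\|\ub_{t\theta}-u_0\|_{\HH^s}/t\to\infty$ for every $s>1/2$. The exponent $1/2$ in Theorem~\ref{thm:mat} is therefore optimal.

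\paragraph{A piecewise affine boundary deformation.}
Let $h(\hat x):=(1-\max_{i<d}|x_i|)^+$. Then $\partial_1h$ has jumps and does not belong to $\HH^{1/2}(Q)$. So there is no material derivative in $\HH^1$, although Theorem~\ref{thm:mat} and formula \eqref{eq:gradL2} both apply.

\paragraph{A Lipschitz field.}
Let $h$ be as in the proof of Theorem~\ref{thm:dich}. Every $w$ admissible in \eqref{eq:grad} for $\pm\theta$ satisfies $w\cdot\nn\le-1$ on $\Sigma$ and $w\cdot\nn\le0$ elsewhere, so $\xi_0(w)\ge|Q|$. Conversely, $w=-\zeta e_d$ is admissible for every cutoff $0\le\zeta\le1$ supported in $(-2,2)^d$ and equal to $1$ on $\Sigma$. Letting $\zeta$ decrease to the indicator function of $\Sigma$, we find
\[
\J'(\Omega_0)(\pm\theta)=\pm\cL(\theta)+|Q|=\pm\cL(\theta)+\int_\Sigma|\sigma_\nn|\,|u_0| .
\]
Since $\int_Q\partial_1h=0$, the right-hand side of \eqref{eq:gradL2} equals $\pm\cL(\theta)$. The classical formula thus makes sense for this field but gives the wrong value. The missing term has the form of the work of a friction force.

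\begin{rem}\label{rem:poly}
Assumption (H2) can fail on a Lipschitz domain of $\R^3$, which is one more reason to avoid it in Theorem~\ref{thm:energy}. Take $h$ from Lemma~\ref{lem:baire} with $\mathcal W=\HH^{1/2}(Q,\R)\times\HH^{1/2}(Q,\R^2)$. Let $\Omega_0$ be, locally and away from $\overline{\GD}$, the subgraph of $h$. On this graph, the constraint $v\cdot\nn\le0$ is equivalent to $v_3\le-|\hat v|$.

Let $\varphi\ge0$ be a cutoff supported in this chart and equal to $1$ on an open piece $G$ of the graph. Put $u:=\varphi(e_1-e_3)\in K$ and $\xi(v):=-\int_G(v_1+v_3)$. Then $\xi\ge0$ on $K$ and $\xi(u)=0$. The field $\varphi e_2$ lies in $\overline{\R_+(K-u)}\cap\ker\xi$, because $u+t\varphi e_2-t^2\varphi e_3\in K$. But every $v\in K\cap\ker\xi$ has $v_2=0$ on $G$. Hence $\varphi e_2\notin\overline{\R_+(K-u)\cap\ker\xi}$.
\end{rem}

\appendix
\section{Reminders}\label{app}

\subsection{Facts from capacity theory}\label{app:cap}

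We use two classical facts (see \cite{AH}).

First, a compact set $F\subset\R^d$ of finite $(d-2)$-dimensional Hausdorff measure has zero $\HH^1$ capacity. That is, there are $\eta_j\in\CC_c^\infty(\R^d)$ with $0\le\eta_j\le1$, $\eta_j=1$ near $F$ and $\eta_j\to0$ in $\HH^1$.

Second, a positive distribution that is locally in $\HH^{-1}$ is a Radon measure which charges no set of zero capacity. It acts on compactly supported $\HH^1$ functions by integration of their quasi-continuous representatives.

Let $z\in Z$ vanish near $\Gamma\setminus\Gr$. For every $\lambda\in\Lambda_0$ we have $\lambda(z)=-\xi_0(z\tilde\nn)$, where $\tilde\nn$ is a smooth field equal to $\nn$ on $\Gamma\cap\operatorname{supp}z$. The second fact thus provides a Radon measure $\mu$ on $\Gr$, independent of $\lambda$, such that $\lambda(z)=\int z\,\mathrm d\mu$ for all such $z$. Statements involving $\mu$ refer to quasi-continuous representatives.

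\subsection{Dirichlet-to-Neumann operators}

Let $\omega$ be a bounded open set with $\CC^\infty$ boundary, $H:=\HH^{1/2}(\partial\omega,\R)$, and $a_\omega(u,v):=\int_\omega\A\ee(u):\ee(v)+u\cdot v$. We recall the following properties of the strongly elliptic system $-\dv(\A\ee(u))+u=0$ (see \cite{See,Gru}).
\begin{itemize}
\item Its Poisson operator $\mathsf P$ is bounded from $\HH^s(\partial\omega)$ to $\HH^{s+1/2}(\omega)$ for all real $s$.
\item Its Dirichlet-to-Neumann map $\mathsf N:\varphi\mapsto\A\ee(\mathsf P\varphi)\nn$ is a classical pseudodifferential operator of order $1$. Its principal symbol at $x$ is the symbol of the corresponding map for $-\dv(\A\ee(\cdot))$ in the tangent half-space.
\end{itemize}
Similarly, the Dirichlet-to-Neumann map $\mathsf N_0$ of the scalar operator $1-\Delta$ is classical of order $1$, with principal symbol $|\eta|$, where $\eta$ is the cotangent variable. The next proposition is a form of the reduction used in \cite{Sch,RS}.

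\begin{prop}\label{prop:dn}
There are bounded operators $\sE:H\to\HH^1(\omega,\R^d)$ and $\sT:H\to H^*$ such that
\[
\sE y\cdot\nn=y,\qquad a_\omega(\sE y,v)=\dual{\sT y}{v\cdot\nn}\quad\text{for all }v\in\HH^1(\omega,\R^d),
\]
and $\|\sE y\|_{\HH^{1/2}(\omega)}+\|\sE y\|_{\LL^2(\partial\omega)}\le C\|y\|_{\LL^2(\partial\omega)}$. In particular, $\sE$ extends to $\LL^2(\partial\omega)$. Under \textup{(H1)}, one has $\sT=\sB+\sR$, where $\sR$ is bounded on $\LL^2(\partial\omega)$, and $\sB:H\to H^*$ is bounded, symmetric, coercive and satisfies \eqref{eq:markov}.
\end{prop}

\begin{proof}
By Korn's inequality, the symmetric operator $\mathsf N$ is coercive on $\HH^{1/2}(\partial\omega,\R^d)$. It is therefore invertible, and its principal symbol $\sigma$ is positive definite. The scalar operator $p\mapsto\nn\cdot\mathsf N^{-1}(p\nn)$ is coercive on $H^*$ and elliptic of order $-1$. Let $\sT$ be its inverse, and set $\sE y:=\mathsf P\mathsf N^{-1}(\nn\,\sT y)$. The two identities follow from Green's formula. The estimate holds because $y\mapsto\mathsf N^{-1}(\nn\,\sT y)$ has order $0$.

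The principal symbol of $\sT$ is $(\nn\cdot\sigma(x,\eta)^{-1}\nn)^{-1}$. It is positive and homogeneous of degree $1$. It is even in $\eta$, since it is real and $\sT$ preserves real functions. If $\A$ is isotropic, it is also invariant under orthogonal maps of the tangent space. So, under (H1), it equals $\kappa(x)^2|\eta|$ with $\kappa$ smooth and positive. Let $\sB y:=\kappa\,\mathsf N_0(\kappa y)$. Then $\sB$ is symmetric and coercive, and $\sR:=\sT-\sB$ has order $0$.

Finally, $\dual{\mathsf N_0y}{y}$ is the least squared $\HH^1$ norm of an extension of $y$. Hence $\dual{\sB y}{y}$ does not increase when $y$ is replaced by $|y|$. If $y,z\ge0$ and $yz=0$, then $|y-z|=y+z$, and \eqref{eq:markov} follows.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AH} D.~R. Adams and L.~I. Hedberg. \emph{Function Spaces and Potential Theory}. Springer, 1996.

\bibitem{AP} H.~Attouch and C.~Picard. In\'equations variationnelles avec obstacles et espaces fonctionnels en th\'eorie du potentiel. \emph{Applicable Anal.}, 12, 1981.

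\bibitem{BS} J.~F. Bonnans and A.~Shapiro. \emph{Perturbation Analysis of Optimization Problems}. Springer, 2000.

\bibitem{BLS} G.~Bouchitt\'e, A.~Lidouh and P.~Suquet. Homog\'en\'eisation de fronti\`ere pour la mod\'elisation du contact entre un corps d\'eformable non lin\'eaire et un corps rigide. \emph{C. R. Acad. Sci. Paris S\'er. I}, 313, 1991.

\bibitem{BCJ} L.~Bourdin, F.~Caubet and A.~Jacob de Cordemoy. Shape optimization involving the Tresca friction law in a 2D linear elastic model. arXiv:2411.10158.

\bibitem{CFS} J.~Casado-D\'iaz, E.~Fern\'andez-Cara and J.~Simon. Why viscous fluids adhere to rugose walls: a mathematical explanation. \emph{J. Differential Equations}, 189, 2003.

\bibitem{CD1} B.~Chaudet-Dumas and J.~Deteix. Shape derivatives for the penalty formulation of elastic contact problems with Tresca friction. \emph{SIAM J. Control Optim.}, 58:3237--3261, 2020.

\bibitem{CD2} B.~Chaudet-Dumas and J.~Deteix. Shape derivatives for an augmented Lagrangian formulation of elastic contact problems. \emph{ESAIM Control Optim. Calc. Var.}, 27:S14, 2021.

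\bibitem{CW} C.~Christof and G.~Wachsmuth. Lipschitz stability and Hadamard directional differentiability for elliptic and parabolic obstacle-type quasi-variational inequalities. arXiv:2105.05895.

\bibitem{Fre} G.~Fr\'emiot, W.~Horn, A.~Laurain, M.~Rao and J.~Soko{\l}owski. On the analysis of boundary value problems in nonsmooth domains. \emph{Dissertationes Math.}, 462, 2009.

\bibitem{Gri} P.~Grisvard. \emph{Elliptic Problems in Nonsmooth Domains}. Pitman, 1985.

\bibitem{Gru} G.~Grubb. \emph{Functional Calculus of Pseudodifferential Boundary Problems}. Birkh\"auser, second edition, 1996.

\bibitem{Har} A.~Haraux. How to differentiate the projection on a convex set in Hilbert space. Some applications to variational inequalities. \emph{J. Math. Soc. Japan}, 29, 1977.

\bibitem{HP} A.~Henrot and M.~Pierre. \emph{Shape Variation and Optimization: A Geometrical Analysis}. European Mathematical Society, 2018.

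\bibitem{JdC} A.~Jacob de Cordemoy. Shape optimization for contact problem involving Signorini unilateral conditions. arXiv:2410.12315.

\bibitem{KO} V.~A. Kovtunenko and K.~Ohtsuka. Shape differentiability of Lagrangians and application to Stokes problem. arXiv:1808.03584.

\bibitem{Mau} A.~Maury. \emph{Shape optimization for contact and plasticity problems thanks to the level set method}. PhD thesis, Universit\'e Pierre et Marie Curie, 2016.

\bibitem{Mig} F.~Mignot. Contr\^ole dans les in\'equations variationnelles elliptiques. \emph{J. Funct. Anal.}, 22, 1976.

\bibitem{RS} A.~R\"uland and W.~Shi. Higher regularity for the Signorini problem for the homogeneous, isotropic Lam\'e system. \emph{Nonlinear Anal.}, 217, 2022.

\bibitem{Sch} R.~Schumann. Regularity for Signorini's problem in linear elasticity. \emph{Manuscripta Math.}, 63, 1989.

\bibitem{See} R.~T. Seeley. Singular integrals and boundary value problems. \emph{Amer. J. Math.}, 88, 1966.

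\bibitem{SZ} J.~Soko{\l}owski and J.-P. Zol\'esio. \emph{Introduction to Shape Optimization}. Springer, 1992.

\end{thebibliography}
\end{document}
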